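\documentclass{article}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{claim}[theorem]{Claim}

\newenvironment*{proof}[1][]{\par\medskip\noindent{\em Proof{#1}.}\ \ }{\hfill$\Box$\par\medskip}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\mA}{m_{\mathrm{A}}}
\newcommand{\mB}{m_{\mathrm{B}}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\DD}{\boldsymbol{\Delta}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Sym}{\operatorname{Sym}}

\begin{document}

\title{The number of alleles needed to identify\\ identity coefficients at every ploidy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
The relatedness of two individuals is described by their identity
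coefficients, the probabilities of the patterns of identity by descent
among their genes at a locus. Cs\H{u}r\"os determined which changes of
the nine diploid coefficients go unnoticed at a biallelic locus. One of
them goes unnoticed at all allele frequencies, so that no number of
such loci recovers the coefficients.

We determine exactly how many alleles are needed for two individuals of
any common ploidy~$m$. The threshold is the largest number of initial
terms of the sequence $0,1,1,2,2,2,3,3,3,3,\dotsc$ whose sum is at
most~$m$. It is four for tetraploids, five for hexaploids, and
asymptotically $(9m^2/8)^{1/3}$. With fewer alleles, two different sets
of coefficients give the same genotype distribution at all frequencies.
From the threshold on, the genotype distribution of a single locus
determines every coefficient, provided that different sets of alleles
have different total frequencies. For arbitrary ploidies and allele
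numbers, we also describe all changes that go unnoticed at every
frequency, and count the relatedness parameters that can be estimated
consistently.
\end{abstract}

\section{Introduction}
The genes that two individuals carry at a locus fall into groups of
copies that are {\em identical by descent} (IBD). Up to reordering
within each individual, such a grouping is an {\em identity mode}, and
the probabilities of the modes are the {\em identity
coefficients}~\cite{Jacquard}. Two diploids have 9 modes and two
tetraploids have 109. Genotypes do not show the mode directly, because
separate groups may carry the same allele. The fewer alleles there are,
the more is lost in this way.

Cs\H{u}r\"os~\cite{Csuros} worked out the loss for two diploids and two
alleles. The linear map from coefficients to genotype probabilities has
a two-dimensional null space, one line of which is common to all allele
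frequencies, and five non-trivial parameters are identifiable whatever
the frequency. Garc\'{\i}a-Cort\'es, Legarra and Toro~\cite{GLT}
contrasted the biallelic case with the triallelic one, where all nine
coefficients can be estimated. Later work on diploids estimates seven
reduced coefficients from genome-wide biallelic data~\cite{Ackerman},
or fits the nine by constrained least squares~\cite{Graffelman}. Moment
estimators also exist for polyploids~\cite{Huang}. In probability
theory, the same mechanism with ordered genes is called a divide and
color model~\cite{ST}, and Forsstr\"om and Steif~\cite{FS} found its
rank for two colors at a fixed frequency. These works do not tell how
many alleles a pair of polyploids requires.

Here we answer that question for every common ploidy
(Theorem~\ref{tm:threshold}, our main result). The answer is the same
whether one may combine loci of all possible frequencies or has just one
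frequency vector, subject to an explicit condition. Along the way, we
extend both the frequency-independent null space and the list of
identifiable parameters of~\cite{Csuros}: the first to all ploidies and
allele numbers, the second to all ploidies.

\section{Theory}
\subsection{Identity modes and the permanent null space}
Let individuals A and B have ploidies $\mm=(\mA,\mB)\in\NN^2$, where
$\NN$ includes~$0$, and put $n=\mA+\mB$. An IBD group with $i$ genes in
A and $j$ genes in B has {\em type} $\alpha=(i,j)$ and size
$|\alpha|=i+j$. A mode~$\lambda$ is a multiset of non-zero types with
sum~$\mm$, and $\DD=(\Delta_\lambda)$ is any probability distribution
over the modes. At a locus with $k$ alleles of positive frequencies
$p=(p_1,\dotsc,p_k)$, each group receives an allele independently
according to~$p$. We observe how many copies of each allele each
individual has. The distribution of this joint genotype is
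\[
\mathbf{f}=\FF_p\cdot\DD
\]
for a matrix~$\FF_p$. For $\mm=(2,2)$ and $k=2$, this is the model
of~\cite{Csuros}.

It is convenient to encode modes as monomials. Let $R$ be the real
polynomial ring in variables~$u_\alpha$ of bidegree~$\alpha$, for
$\alpha\in\NN^2\setminus\{0\}$, and set $u_0=1$. The monomials
$u_\lambda=\prod_{\alpha\in\lambda}u_\alpha$ form a basis of the
part~$R(\mm)$ of bidegree~$\mm$, and we identify $\DD$ with
$\sum_\lambda\Delta_\lambda u_\lambda$. Give allele~$a$ a pair of
variables $z_a=(x_a,y_a)$, write $z_a^{(i,j)}=x_a^iy_a^j$, and define a
ring homomorphism by
\begin{equation}\label{eq:phi}
\Phi_p(u_\alpha)=\sum_{a=1}^k p_a z_a^\alpha .
\end{equation}

\begin{claim}\label{cm:gf}
The entries of $\FF_p\cdot\DD$ are the coefficients of the polynomial
$\Phi_p(\DD)$. If $k\ge n$, then $\FF_p$ is injective.
\end{claim}

\begin{definition}
Let $K_k$ be the ideal of all $G\in R$ with $\Phi_p(G)=0$ for every
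frequency vector~$p$ of $k$ alleles. Its part $K_k(\mm)$ of
bidegree~$\mm$ is the {\em permanent null space}.
\end{definition}

For two sets $D,E\subset\NN^2$ of $r$ elements each, listed in any
order, the {\em moment minor} of order~$r$ is
\[
M_{D,E}=\det\bigl(u_{\alpha+\beta}\bigr)_{\alpha\in D,\ \beta\in E}.
\]
A Young diagram is a finite set $Y\subset\NN^2$ closed under decreasing
coordinates. For a cell $c=(i,j)\in Y$, let $a(c)$ count the cells
$(i',j)\in Y$ with $i'>i$, and let $l(c)$ count the cells $(i,j')\in Y$
with $j'>j$. Put
\begin{align}
w_Y&=\prod_{c\in Y}\bigl(1-s^{a(c)+1}t^{-l(c)}\bigr)
   \bigl(1-s^{-a(c)}t^{l(c)+1}\bigr),\notag\\
Z_r(s,t)&=\sum_{|Y|=r}\frac{\prod_{(i,j)\in Y}s^{2i}t^{2j}}
   {w_Y\prod_{(i,j)\in Y\setminus\{0\}}(1-s^it^j)}.\label{eq:Z}
\end{align}

\begin{theorem}\label{tm:null}
Let $\mm$ and $k\ge1$ be arbitrary.
\begin{enumerate}
\item[(a)] The space $K_k(\mm)$ is spanned by the products of
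bidegree~$\mm$ of a monomial and a moment minor of order~$k+1$.
\item[(b)] Each $Z_r$ is a power series in $s$ and~$t$. The codimension
of $K_k(\mm)$ in $R(\mm)$ is the coefficient of $s^{\mA}t^{\mB}$ in
$Z_1+\dotsb+Z_k$.
\end{enumerate}
\end{theorem}

For two diploids and two alleles, only one minor has small enough
degree:
\[
\begin{vmatrix}1&u_{10}&u_{01}\\u_{10}&u_{20}&u_{11}\\u_{01}&u_{11}&u_{02}\end{vmatrix}
=u_{20}u_{02}-u_{20}u_{01}^2-u_{02}u_{10}^2-u_{11}^2+2u_{11}u_{10}u_{01}.
\]
Its terms are Jacquard's modes 2, 4, 6, 7 and 8, and it is the
frequency-independent null vector of~\cite{Csuros}.

By Equation~\eqref{eq:phi}, $K_k$ consists of the relations among the
moments of planar distributions with $k$ atoms. In that language,
part~(a) is an affine form of the theorem of Agostini and
Park~\cite[Theorem~B]{AP} on secant varieties of surfaces, and we do not
claim it as new algebra. Appendix~\ref{app:null} gives a short direct
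proof, by the Hilbert scheme method of~\cite{ENP,CLPS,AP} and Haiman's
vanishing theorem~\cite{Haiman2}, which also yields~(b).

\subsection{The number of alleles needed}
Let $g_1,g_2,\dotsc$ be the non-decreasing sequence
$0,1,1,2,2,2,3,\dotsc$ in which each integer $d\ge0$ occurs $d+1$ times.
Define
\[
\mu_r=g_1+\dotsb+g_r,\qquad \kappa(m)=\max\{r\colon \mu_r\le m\}.
\]
Thus $\mu_1,\mu_2,\dotsc=0,1,2,4,6,8,11,14,17,20,\dotsc$. Since
$g_r\sim\sqrt{2r}$, we have $\kappa(m)\sim(9m^2/8)^{1/3}$.

\begin{definition}
A frequency vector~$p$ has {\em distinct subset sums} if the numbers
$p(S)=\sum_{a\in S}p_a$, for $S\subseteq\{1,\dotsc,k\}$, are all
different.
\end{definition}
The condition excludes only finitely many hyperplanes.

\begin{theorem}\label{tm:threshold}
Let both individuals have ploidy $m\ge1$.
\begin{enumerate}
\item[(a)] If $k<\kappa(m)$, then there are two distributions over the
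modes, with disjoint supports, that give the same genotype distribution
at every locus with at most $k$ alleles.
\item[(b)] If $k\ge\kappa(m)$, then $\FF_p$ is injective for every
frequency vector~$p$ of $k$ alleles with distinct subset sums.
\end{enumerate}
The conclusion of (b) holds more generally for all ploidies with
$\mA+\mB\le2\mu_{k+1}-2$.
\end{theorem}

Part~(b) is the substance of the theorem, and it does not follow from
the vanishing of the permanent null space. Null vectors may move with
the frequencies, as the second null vector of~\cite{Csuros} does. We
exclude them by pooling the alleles of the one given locus in all
possible ways, which imitates many loci with fewer alleles
(Appendix~\ref{app:threshold}). Table~\ref{tbl:values} lists the first
thresholds. Octoploids and decaploids both need six alleles.

Some condition on~$p$ is necessary. Define the central moments
\begin{equation}\label{eq:central}
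c_{ij}=\sum_{i'\le i,\ j'\le j}\binom{i}{i'}\binom{j}{j'}
u_{i'j'}(-u_{10})^{i-i'}(-u_{01})^{j-j'}.
\end{equation}
Three numbers with sum zero satisfy $2\sum x_a^4=(\sum x_a^2)^2$.
Polarizing this identity shows that $2c_{22}-c_{20}c_{02}-2c_{11}^2$ is
a null vector for two diploids at $p=(\frac13,\frac13,\frac13)$,
although $\kappa(2)=3$.

\begin{table}
\caption{\textbf{Two individuals of ploidy $m$}}\label{tbl:values}
\begin{center}
\begin{tabular}{lrrrrrr}
Ploidy $m$ & 1 & 2 & 3 & 4 & 5 & 6\\
\hline
Identity modes & 2 & 9 & 31 & 109 & 339 & 1043\\
Rank at one biallelic frequency $\ne\frac12$ & 2 & 7 & 14 & 23 & 34 & 47\\
Rank of all biallelic frequencies together & 2 & 8 & 21 & 45 & 82 & 136\\
Alleles needed for full rank, $\kappa(m)$ & 2 & 3 & 3 & 4 & 4 & 5\\
\hline
\end{tabular}
\end{center}
\end{table}

\subsection{Parameters that biallelic loci determine}
As in~\cite{Csuros}, a {\em linear relatedness parameter} is a linear
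function $\theta(\DD)$ whose coefficients do not depend on allele
frequencies. It is identifiable from a collection of loci when it
vanishes on the intersection of their null spaces. For $\gamma=(i,j)\le\mm$
(componentwise), let $\theta_\gamma$ be the probability that $i$ genes
of A and $j$ genes of B, drawn without replacement, all belong to one
IBD group.

\begin{theorem}\label{tm:biallelic}
Let $\mm$ be arbitrary.
\begin{enumerate}
\item[(a)] The parameters identifiable from biallelic loci with $r\ge1$
distinct minor-allele frequencies in $(0,\frac12)$ form a space of
dimension
\[
1+\sum_{i=0}^{\mA}\sum_{j=0}^{\mB}
\min\Bigl\{r,\Bigl\lfloor\frac{i+j}2\Bigr\rfloor\Bigr\}.
\]
\item[(b)] The parameters identifiable at each frequency in
$(0,\frac12)$ separately have a basis consisting of
$\sum_\lambda\Delta_\lambda$ and the $\theta_\gamma$ with $\gamma\le\mm$
and $|\gamma|\in\{2,3\}$.
\end{enumerate}
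\end{theorem}

For diploids, (b) gives the kinship coefficient~$\theta_{11}$, the
inbreeding coefficients $\theta_{20},\theta_{02}$, and
$\theta_{21},\theta_{12}$. With the constant, they span the space found
in~\cite{Csuros}. Higher ploidy adds only $\theta_{30}$
and~$\theta_{03}$. The case $r=1$ of~(a) is the unordered counterpart of
the rank $2^n-n$ in~\cite{FS}. For diploids and $r\ge2$, (a) gives seven
non-trivial parameters, in agreement with~\cite{Ackerman}.

\subsection{Consistent estimation}
Suppose that $N$ independent loci share the same~$\DD$. Locus~$i$ has a
known frequency vector $p^{(i)}$ of $k$ alleles and matrix~$\FF_i$. Let
$X_i$ be the indicator vector of its observed joint genotype. With $^+$
denoting the Moore--Penrose inverse, the least-squares estimator is
\begin{equation}\label{eq:ls}
\hat{\DD}_N=\Bigl(\frac1N\sum_{i=1}^N\FF_i^{\mathsf T}\FF_i\Bigr)^{+}
\Bigl(\frac1N\sum_{i=1}^N\FF_i^{\mathsf T}X_i\Bigr).
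\end{equation}

\begin{theorem}\label{tm:estimation}
Let $\theta$ be a linear relatedness parameter.
\begin{enumerate}
\item[(a)] If $\theta$ does not vanish on $K_k(\mm)$, then no estimator
of~$\theta$ is consistent for all~$\DD$, whatever the sequence of
frequencies.
\item[(b)] If $\theta$ vanishes on $K_k(\mm)$ and the $p^{(i)}$ are
drawn independently from a density on the simplex, then
$\theta(\hat{\DD}_N)\to\theta(\DD)$ almost surely.
\item[(c)] Let $\mm=(m,m)$ and $k\ge\kappa(m)$. If the $p^{(i)}$ are
independent and identically distributed, and have distinct subset sums
with positive probability, then $\hat{\DD}_N\to\DD$ almost surely.
\end{enumerate}
\end{theorem}

Part~(c) allows the frequencies to be constant. It therefore covers both
sampling schemes of~\cite{Csuros}: many loci in one pair of individuals,
and many pairs at one locus.

\section{Discussion}
The failure of two alleles for diploids is one of a sequence of
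obstructions, with a new one at each ploidy $\mu_r$.
Theorem~\ref{tm:threshold} shows that, for equal ploidies and
frequencies with distinct subset sums, nothing else prevents
identification. The number of alleles required grows more slowly than
the ploidy. Five alleles separate all 1043 modes of two hexaploids,
although a mode can have as many as twelve IBD groups.

Below the threshold, Theorems~\ref{tm:null} and~\ref{tm:estimation}
measure the loss exactly. For tetraploids, the permanent null space has
dimension $109-45=64$ with two alleles. With three alleles it is spanned
by just two minors of order~4, and with four it is zero. Variation in
frequency across loci also matters more as the ploidy grows. By
Theorem~\ref{tm:biallelic}, one biallelic frequency gives rank
$(m+1)^2-2$, while $m$ frequencies give rank about $m^3/2$, and further
frequencies add nothing.

Our results assume known allele frequencies and allele dosages, and they
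do not bound the number of loci needed for a given accuracy. They
concern arbitrary distributions over the modes; restricting~$\DD$ to a
class of pedigrees could lower the threshold. For unequal ploidies we
determine the permanent null space, but give only a sufficient condition
for a single locus. Three or more individuals lead to moments in higher
dimension, where the planar results of Haiman that we use do not apply.

\appendix
\section{Moment minors and the permanent null space}\label{app:null}

\begin{proof}[ of Claim~\ref{cm:gf}]
Record a joint genotype by the monomial in which the exponents of $x_a$
and $y_a$ count the copies of allele~$a$ in A and in~B. A group of
type~$\alpha$ contributes the factor $z_a^\alpha$ with
probability~$p_a$, independently of the other groups. This gives the
first assertion. If $\lambda=\{\beta_1,\dotsc,\beta_l\}$ and
$k\ge n\ge l$, then $z_1^{\beta_1}\dotsm z_l^{\beta_l}$ occurs in
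$\Phi_p(u_\lambda)$. It occurs in $\Phi_p(u_{\lambda'})$ for
$\lambda'\ne\lambda$ only if $\lambda'$ has more than $l$ groups. So
$\FF_p$ has a square triangular submatrix with non-zero diagonal that
uses all columns.
\end{proof}

An identity $\Phi_q(G)=0$ that holds for all frequency vectors
$q=(q_1,\dotsc,q_r)$ is polynomial in~$q$, so it holds for all complex
$q$ with sum~1. Allowing zero entries shows that
$K_r\subseteq K_{r-1}$, where we set $K_0=R$. For $|D|=r$, let
$A_D=\det(z_a^\alpha)_{\alpha\in D,\,1\le a\le r}$. These determinants
are non-zero and span the alternating polynomials in $z_1,\dotsc,z_r$.
Since $\NN^2$ has $d+1$ elements of size~$d$, we have
$\deg A_D\ge\mu_r$. The image of the matrix $(u_{\alpha+\beta})$ under
$\Phi_q$ is a product of three square matrices, whence
\begin{equation}\label{eq:minor}
\Phi_q(M_{D,E})=q_1\dotsm q_r\,A_DA_E .
\end{equation}
So the minors of order~$r$ are non-zero, have total degree at least
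$2\mu_r$ (with $\deg u_\alpha=|\alpha|$), and generate an ideal
$\cM_r\subseteq K_{r-1}$.

Let $H$ be the Hilbert scheme of ideals $I\subset\CC[x,y]$ of
codimension~$r$, and $\cB$ the vector bundle on~$H$ with fibers
$\CC[x,y]/I$. Every monomial $z^\beta$ defines a section of~$\cB$. Every
symmetric polynomial in $z_1,\dotsc,z_r$ defines a function on~$H$, by
evaluation at the zeros of~$I$. Scaling $x$ and~$y$ gives a torus action
and a bigrading. We use the following published results.
\begin{enumerate}
\item[(H1)] $H$ is smooth and irreducible of dimension~$2r$
\cite{Fogarty}. The ideals with exactly $i$ distinct zeros form a subset
of dimension $r+i$ \cite{Briancon}.
\item[(H2)] For $l\ge0$, the bundle $\cB^{\otimes l}$ has no higher
cohomology. Its global sections are spanned by the sections
$f\cdot z^{\beta_1}\otimes\dotsb\otimes z^{\beta_l}$ with $f$ symmetric.
(This is the $S_r$-invariant part of Haiman's vanishing
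theorem~\cite[\S2]{Haiman2}.)
\item[(H3)] If a torus-equivariant vector bundle on~$H$ has no higher
cohomology, its global sections have bigraded Hilbert series
$\sum_{|Y|=r}\chi_Y/w_Y$. Here $\chi_Y$ is the character of the fiber at
the ideal spanned by the monomials outside~$Y$, which for $\cB$ is
$\sum_{(i,j)\in Y}s^it^j$ \cite[\S3]{Haiman2}.
\item[(H4)] If $J$ is the ideal generated by the $A_D$ with $|D|=r$,
then for all $\omega\ge0$ we have
$J^\omega=\bigcap_{a<b}(x_a-x_b,\,y_a-y_b)^\omega$
\cite[Corollary~3.8.3]{Haiman1}. Hence a non-zero polynomial that
vanishes to order~$\omega$ on every diagonal $z_a=z_b$ has degree at
least $\omega\mu_r$.
\end{enumerate}

\begin{proof}[ of Theorem~\ref{tm:null}]
Extend scalars to~$\CC$, which affects neither assertion, and fix
$r\ge1$. Let $T$ be the variety of pairs $(I,\ell)$, where $I\in H$ and
$\ell$ is a linear functional on $\CC[x,y]/I$ with $\ell(1)=1$. The
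trace splits $\cB$ as $\mathcal{O}_H\oplus\cB'$, so $T$ is the total
space of the dual of~$\cB'$. In particular, $T$ is smooth and
irreducible. Writing $\cL=\bigwedge^r\cB$, we have
\begin{equation}\label{eq:sections}
\Gamma(T,\cL^2)=\bigoplus_{d\ge0}\Gamma(H,\cL^2\otimes\Sym^d\cB').
\end{equation}
We will identify this space with $K_{r-1}/K_r$.

Let $\psi$ be the homomorphism from $R$ to functions on~$T$ given by
$\psi(u_\alpha)=\ell(z^\alpha)$. On the dense open set~$T^\circ$ where
$I$ has $r$ distinct zeros $z_1,\dotsc,z_r$, we have
$\ell(f)=\sum_aq_af(z_a)$ with $\sum_aq_a=1$. There,
$q_2,\dotsc,q_r,z_1,\dotsc,z_r$ are local analytic coordinates and
$\psi(G)=\Phi_q(G)$. Thus $\ker\psi=K_r$.

The determinant of the bilinear form $(f,f')\mapsto\ell(ff')$ is a map
$\delta\colon\cL^2\to\mathcal{O}_T$. With
$s_D=\bigwedge_{\alpha\in D}z^\alpha$, it satisfies
$\delta(s_D\otimes s_E)=\psi(M_{D,E})$. On $T^\circ$, in the basis of
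idempotents of $\CC[x,y]/I$, it equals $q_1\dotsm q_r$.

Every irreducible component of the divisor $\{\delta=0\}$
meets~$T^\circ$. Otherwise, by dimension, it would be the full preimage
of an irreducible divisor in~$H$. By (H1), a general ideal in that
divisor has one double zero and $r-2$ simple ones, so that
$\CC[x,y]/I\cong\CC[\epsilon]/(\epsilon^2)\times\CC^{r-2}$. A general
functional on this algebra gives a non-degenerate form, also after
scaling to $\ell(1)=1$. This is a contradiction.

If $G\in K_{r-1}$, then $\Phi_q(G)$ vanishes whenever some $q_a=0$. So
the rational section $\psi(G)/\delta$ of $\cL^2$ is regular
on~$T^\circ$. By the preceding paragraph it has no polar divisor, and
since $T$ is smooth it is regular on~$T$. We obtain a bigraded injection
\begin{equation}\label{eq:injection}
K_{r-1}/K_r\longrightarrow\Gamma(T,\cL^2),\qquad G\mapsto\psi(G)/\delta,
\end{equation}
which sends $UM_{D,E}$ to $\psi(U)\,s_D\otimes s_E$ for all $U\in R$.

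These images span the target. Indeed, $\cL^2\otimes\Sym^d\cB'$ is a
direct summand of $\cB^{\otimes(2r+d)}$. Each of its sections therefore
arises from a section of $\cB^{\otimes(2r+d)}$ by wedging the first $r$
factors, wedging the next~$r$, and applying $\ell$ to each of the
last~$d$. By (H2), it is a linear combination of sections
$f\,\psi(U)\,s_D\otimes s_E$ with $f$ symmetric. The polynomial $fA_D$
is alternating, hence a linear combination of the~$A_{D'}$. The same
combination of the $s_{D'}$ equals $fs_D$, as one checks on~$T^\circ$.

Consequently \eqref{eq:injection} is an isomorphism, and
$K_{r-1}=\cM_r+K_r$. Laplace expansion gives $\cM_{r+1}\subseteq\cM_r$,
so $K_k=\cM_{k+1}+K_r$ for every $r>k$. By Claim~\ref{cm:gf},
$K_r(\mm)=0$ once $r\ge n$. This proves~(a).

The bundles in~\eqref{eq:sections} have no higher cohomology, being
summands of tensor powers of~$\cB$. Apply (H3) to each. At~$Y$, the
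character of $\cL^2$ is $\prod_{(i,j)\in Y}s^{2i}t^{2j}$. The characters
of the $\Sym^d\cB'$ sum to
$\prod_{(i,j)\in Y\setminus\{0\}}(1-s^it^j)^{-1}$ when $|s|,|t|<1$.
Hence $K_{r-1}/K_r$ has Hilbert series~$Z_r$. Summing over
$r=1,\dotsc,k$ proves~(b).
\end{proof}

\section{Pooling alleles at a single locus}\label{app:threshold}

List $\NN^2$ as $\alpha_1=0,\alpha_2,\alpha_3,\dotsc$ with
$|\alpha_a|=g_a$.

\begin{proof}[ of Theorem~\ref{tm:threshold}(a)]
Here $\mu=\mu_{k+1}\le m$. Take $D=\{\alpha_1,\dotsc,\alpha_{k+1}\}$,
and let $E$ be its image under exchanging the two coordinates. Then
$M_{D,E}$ has bidegree $(\mu,\mu)$, and
$G=(u_{10}u_{01})^{m-\mu}M_{D,E}$ is a non-zero element of $K_k(m,m)$.
Setting every $z_a=(1,1)$ shows that the coefficients of~$G$ sum to
zero. Its positive and negative parts, divided by their common total,
are the required distributions.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:threshold}(b) and of its extension]
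If $k\ge\kappa(m)$, then $m\le\mu_{k+1}-1$. It thus suffices to treat
arbitrary ploidies with
\begin{equation}\label{eq:n}
n\le2\mu_{k+1}-2 .
\end{equation}
Suppose that $p$ has distinct subset sums and that $\Phi_p(G)=0$ for
some non-zero $G\in R(\mm)$. We derive a contradiction in four steps.

\paragraph{Step 1: pooling.}
Let $j\ge1$ be least such that $G\notin K_j$. By
Theorem~\ref{tm:null}(a), $G=\sum U_{D,E}M_{D,E}$ with minors of
order~$j$ and homogeneous $U_{D,E}$ of total degree at most
\[
b=n-2\mu_j .
\]
In particular $b\ge0$, so $j\le k$ by~\eqref{eq:n}. For
$q=(q_1,\dotsc,q_j)$ with sum~1, Equation~\eqref{eq:minor} gives
\begin{equation}\label{eq:P}
\Phi_q(G)=q_1\dotsm q_j\,P(q;z),\qquad
P=\sum A_DA_E\,\Phi_q(U_{D,E}).
\end{equation}
We eliminate $q_1$ and regard $P$ as a polynomial in $q_2,\dotsc,q_j$
and $z=(z_1,\dotsc,z_j)$. It is non-zero because $G\notin K_j$, and it
is homogeneous of degree~$n$ in~$z$.

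Let $\Lambda$ be the set of vectors $(p(S_2),\dotsc,p(S_j))$, where
$(S_1,\dotsc,S_j)$ runs over the ordered partitions of the $k$ alleles
into non-empty sets. Identifying the variables of the alleles within
each~$S_a$ turns $\Phi_p(G)$ into $\Phi_q(G)$ with $q_a=p(S_a)>0$. Hence
$P(\,\cdot\,;z)$ vanishes on~$\Lambda$ for every~$z$. Pooling all
alleles shows $G\in K_1$, so $2\le j\le k$.

\paragraph{Step 2: a polynomial of low degree that vanishes on $\Lambda$.}
We show that some non-zero $h\in\RR[q_2,\dotsc,q_j]$ vanishes
on~$\Lambda$ and has only monomials $\prod_aq_a^{d_a}$ with
\begin{align}
\sum_{a=2}^jg_ad_a&\le n-2\mu_j,\label{eq:weight}\\
(d_j+2)\mu_j&\le n.\label{eq:last}
\end{align}

Write $z_c=z_1+v_c$ for $2\le c\le j$. Replace $v_j$ by
$\varepsilon v_j$ and expand
\[
P=\varepsilon^\omega P_0(q;z_1,v)+O(\varepsilon^{\omega+1}),
\qquad P_0\ne0 .
\]
By~\eqref{eq:P}, $P$ is invariant under permutations of the pairs
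$(q_a,z_a)$. So for every~$q$ it vanishes to order at least~$\omega$ on
every diagonal, and (H4) gives $\omega\mu_j\le n$. On the other hand,
each $A_D$ is divisible by~$\varepsilon$, and so is the coefficient of
$q_j$ in
\[
\Phi_q(u_\alpha)=z_1^\alpha+\sum_{c=2}^jq_c(z_c^\alpha-z_1^\alpha).
\]
The coefficient of $q_j^i$ in~$P$ is therefore divisible by
$\varepsilon^{i+2}$, and $P_0$ has degree at most $\omega-2$ in~$q_j$.
Let $\mathcal{N}$ be the space of polynomials in $q_2,\dotsc,q_j$ that
vanish on~$\Lambda$, have degree at most~$b$, and have degree at most
$\omega-2$ in~$q_j$. It contains every $P_0(\,\cdot\,;z_1,v)$, and its
elements satisfy~\eqref{eq:last}.

To obtain~\eqref{eq:weight} as well, consider complete flags
$V=(V_2\subset\dotsb\subset V_j)$, with $\dim V_a=a-1$, in the space of
linear forms in $q_2,\dotsc,q_j$. Give a non-zero form the weight~$g_a$,
where $V_a$ is the first space containing it. Let $W(V)$ be the span of
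the products of forms with total weight at most~$b$, including the empty
product. If $f_2,\dotsc,f_a$ span $V_a$ for every~$a$, then the
monomials $\prod f_a^{d_a}$ with $\sum g_ad_a\le b$ are a basis
of~$W(V)$. Thus $W(V)$ has constant dimension and depends continuously
on~$V$, and
\[
\mathcal{G}=\{V\colon W(V)\cap\mathcal{N}\ne0\}
\]
is closed. We must show that $\mathcal{G}$ contains the coordinate flag,
in which $V_a$ is spanned by $q_2,\dotsc,q_a$.

For $1\le r\le j$, call a real tuple $(v_2,\dotsc,v_r)$ {\em good} if
$\det(v_c^{\alpha_a})_{2\le a,c\le r'}\ne0$ for all $2\le r'\le r$. Good
tuples form a dense open set. A good tuple defines a flag $V^{(r)}$ by
\[
V^{(r)}_a=\begin{cases}
\operatorname{span}\bigl\{\sum_{c=2}^rq_cv_c^{\alpha_i}\colon 2\le i\le a\bigr\}
  &\text{if }a\le r,\\
\operatorname{span}\{q_2,\dotsc,q_a\}&\text{if }a\ge r.
\end{cases}
\]
This flag depends continuously on the tuple. It tends to $V^{(r-1)}$ as
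$v_r\to0$ through good tuples, and $V^{(1)}$ is the coordinate flag.

Let $(v_2,\dotsc,v_j)$ be good. For $\beta\ne0$, the form
$\varphi_\beta=\sum_{c=2}^jq_cv_c^\beta$ is zero or has weight at
most~$|\beta|$ in~$V^{(j)}$. This is clear for
$\beta\in\{\alpha_2,\dotsc,\alpha_j\}$, and all other $\beta$ have
$|\beta|\ge g_j$. By the binomial theorem, $\Phi_q(u_\alpha)$ is a
linear combination of 1 and the $\varphi_\beta$ with
$0\ne\beta\le\alpha$. So \eqref{eq:P} shows that
$P(\,\cdot\,;z)\in W(V^{(j)})$.

The tuple $(v_2,\dotsc,v_{j-1},\varepsilon v_j)$ is good for all but
finitely many~$\varepsilon$. Dividing by $\varepsilon^\omega$ and
letting $\varepsilon\to0$, we get
$P_0(\,\cdot\,;z_1,v)\in W(V^{(j-1)})\cap\mathcal{N}$. This polynomial
is non-zero for a dense set of $(z_1,v)$. Since $\mathcal{G}$ is closed,
it contains all flags $V^{(j-1)}$. Taking successive limits, it contains
all flags $V^{(j-2)}$, and so on down to~$V^{(1)}$. This yields~$h$.

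\paragraph{Step 3: vanishing on $\Lambda$ forces large exponents.}
We choose one coordinate at a time, as in the usual proof that a
polynomial of small degree cannot vanish on a grid~\cite{Alon}. Here the
coordinates compete for the same alleles.

Put $h_j=h$. For $a=j,\dotsc,2$, let $d_a$ be the degree of $h_a$
in~$q_a$, and let $h_{a-1}$ be the coefficient of $q_a^{d_a}$ in~$h_a$.
Then $h_1$ is a non-zero constant, and these exponents
satisfy~\eqref{eq:weight} and~\eqref{eq:last}.

Try to choose disjoint non-empty sets of alleles $S_2,S_3,\dotsc,S_j$ in
turn, subject to
\[
h_a\bigl(p(S_2),\dotsc,p(S_a)\bigr)\ne0,\qquad
\sum_{c=2}^a\bigl(|S_c|-1\bigr)\le k-j .
\]
At each stage take $S_a$ as small as possible, and put $e_a=|S_a|-1$. If
all stages succeeded, at least one allele would be left for~$S_1$, and
$h$ would not vanish on~$\Lambda$. So some stage~$a$ is the first to
fail. There, put $e_a=k-j+1-\sum_{c<a}e_c$, which is the largest
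permitted size of~$S_a$. Put $e_c=0$ for $c>a$.

At any stage~$a$ that is reached, the number of unused alleles is
\[
\pi_a=k-(a-2)-\sum_{c<a}e_c .
\]
The polynomial $t\mapsto h_a(p(S_2),\dotsc,p(S_{a-1}),t)$ has degree
exactly~$d_a$. It vanishes at $p(S)$ for every set~$S$ of unused alleles
with $1\le|S|\le e_a$, and these numbers are distinct. Therefore
\begin{equation}\label{eq:greedy}
\sum_{a=2}^je_a=k-j+1,\qquad
d_a\ge\sum_{i=1}^{e_a}\binom{\pi_a}{i}\quad(2\le a\le j).
\end{equation}
Call stage~$a$ {\em active} if $e_a>0$. The first equation
in~\eqref{eq:greedy} implies that an active stage has
\begin{equation}\label{eq:room}
1\le e_a\le\pi_a-(j-a+1).
\end{equation}

\paragraph{Step 4: the bounds are incompatible.}
We need two elementary facts. First, $\mu_{k+1}\le2^{k-1}$, because
$\mu_2=1$ and $g_{r+1}\le\mu_r$ for $r\ge2$. So $n<2^k$
by~\eqref{eq:n}. Second, the numbers $\rho_r=r-2g_r$ satisfy
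\begin{equation}\label{eq:rho}
(\rho_5,\rho_6,\rho_7,\rho_8)=(1,2,1,2),\qquad
\rho_r\ge3\quad\text{for }r\ge9,
\end{equation}
since $\rho_9=3$, $\rho_{10}=4$ and $g_{r+2}\le g_r+1$.

\medskip\noindent{\em Case $j=2$.}
Here $e_2=k-1$ and $\pi_2=k$, so $d_2\ge2^k-2$. Then \eqref{eq:last}
gives $n\ge2^k$, a contradiction.

\medskip\noindent{\em Case $j=3$.}
Here $e_2+e_3=k-2$. If $e_2=0$, then $d_3\ge2^{k-1}-2$, and
\eqref{eq:last} again gives $n\ge2^k$. Otherwise \eqref{eq:n},
\eqref{eq:weight} and~\eqref{eq:greedy} give
\[
2\mu_{k+1}-6\ \ge\ d_2+d_3\ \ge\
\begin{cases}k+(2^{k-2}-2)&\text{if }e_2=1,\\
k(k+1)/2&\text{if }e_2\ge2.\end{cases}
\]
For $k=3,4,5$, the left side is $2,6,10$, and the two lower bounds are
$3,6,11$ and $6,10,15$. When $k\ge5$ increases by one, the left side
grows by $2g_{k+2}\le k+1$, and both lower bounds grow by at
least~$k+1$. The only remaining possibility is $k=4$ with
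$(d_2,d_3)=(4,2)$.

In that case $h$ has degree at most~6 in total and degree~2 in~$q_3$.
Each of the four lines $q_2=p_i$ contains six points of~$\Lambda$, so
$h=\tilde h\prod_{i=1}^4(q_2-p_i)$ with $\deg\tilde h\le2$. Each line
$q_3=p_i$ contains three points of~$\Lambda$ at which $q_2$ is a sum of
two frequencies, and $\tilde h$ vanishes at them. So $\tilde h$ vanishes
on four distinct lines, and $h=0$, a contradiction.

\medskip\noindent{\em Case $j\ge4$.}
Define
\[
\sigma_a=\sum_{i=1}^{e_a}\Bigl(g_a\binom{\pi_a}{i}-2g_{\pi_a+a-i}\Bigr).
\]
As $a$ and $i$ vary, the index $\pi_a+a-i$ takes each of the values
$k+1,k,\dotsc,j+1$ once. So \eqref{eq:greedy}, \eqref{eq:weight}
and~\eqref{eq:n} give
\begin{equation}\label{eq:surplus}
\sum_{a=2}^j\sigma_a\le(n-2\mu_j)-2(\mu_{k+1}-\mu_j)\le-2 .
\end{equation}
An inactive stage has $\sigma_a=0$. At an active stage, \eqref{eq:room}
shows that every term of~$\sigma_a$ is at least
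$\tau_a=g_a\pi_a-2g_{\pi_a+a-1}$. This leads to the following bounds for
active stages.
\begin{itemize}
\item For $a=2$, we have $\tau_2=\rho_{k+1}-1$. By~\eqref{eq:rho},
$\sigma_2\ge0$, and $\sigma_2\ge2$ if $k\ge8$.
\item For $a=3$, we have $\pi_3\ge3$ and $\tau_3=\rho_{\pi_3+2}-2$. This
is non-negative unless $\pi_3\in\{3,5\}$, when it is~$-1$. If $\pi_3=3$,
then $e_3=1$. If $\pi_3=5$, then $e_3\le3$, and the terms with $i=2,3$
are positive. So $\sigma_3\ge-1$ always, and $\sigma_3\ge1$ if
$\pi_3\ge7$.
\item For $a\ge4$, we have $g_a\ge2$ and
$g_{a+i}\le g_a+\lceil i/4\rceil$. Hence
$\tau_a\ge2(\pi_a-2)-2\lceil(\pi_a-1)/4\rceil$. So $\sigma_a\ge0$ if
$\pi_a=3$, and $\sigma_a\ge2$ if $\pi_a\ge4$. If $\pi_a=2$, then
\eqref{eq:room} forces $a=j$ and $e_j=1$, and
$\sigma_j=2(g_j-g_{j+1})\in\{0,-2\}$.
\end{itemize}
Thus \eqref{eq:surplus} can hold only if stage~$j$ is active, $\pi_j=2$
and $g_{j+1}>g_j$. The last condition implies $j\ge6$. Also $d_j\ge2$
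by~\eqref{eq:greedy}, so \eqref{eq:last} and~\eqref{eq:n} give
$2\mu_j<\mu_{k+1}$. For $j\ge6$,
\[
g_{j+1}+g_{j+2}\le2g_j+2\le g_2+g_3+g_4+g_{j-1}+g_j\le\mu_j ,
\]
that is, $\mu_{j+2}\le2\mu_j$. It follows that $k\ge j+2\ge8$.

Now let $a$ be the first active stage. Then $\pi_a=k-a+2\ge4$, so
$a\ne j$. If $a=3$, then $\pi_3\ge7$, and the sum in~\eqref{eq:surplus}
is at least $1-2=-1$. If $a\ne3$, then $\sigma_a\ge2$, and the sum is at
least $2-1-2=-1$. Both contradict~\eqref{eq:surplus}.
\end{proof}

\section{Central moments and least squares}

\begin{proof}[ of Theorem~\ref{tm:biallelic}]
We pass to central moments, a device used for two-component models
in~\cite{MOZ,FS}. The substitution~\eqref{eq:central} is triangular, so
$R$ is the polynomial ring in $u_{10}$, $u_{01}$ and the $c_\alpha$ with
$|\alpha|\ge2$. Every $G\in R(\mm)$ is uniquely
$\sum_{\beta\le\mm}(u_{10},u_{01})^{\mm-\beta}G_\beta$, where $G_\beta$
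lies in the space $C_\beta$ of polynomials of bidegree~$\beta$ in
the~$c_\alpha$.

At frequencies $(p,1-p)$, we have
$\Phi_p(c_\alpha)=\nu_{|\alpha|}(z_1-z_2)^\alpha$ with
$\nu_d=p(1-p)^d+(1-p)(-p)^d$. Let $f_{\beta,p}$ be the functional on
$C_\beta$ obtained by substituting $\nu_{|\alpha|}$ for each~$c_\alpha$.
Then
\[
\Phi_p(G)=\sum_{\beta\le\mm}f_{\beta,p}(G_\beta)\,
\bigl(pz_1+(1-p)z_2\bigr)^{\mm-\beta}(z_1-z_2)^\beta .
\]
The products on the right are distinct monomials in independent
coordinates. So the row space of $\FF_p$ is spanned by the functionals
$G\mapsto f_{\beta,p}(G_\beta)$, and sums and intersections of row
spaces can be computed one $\beta$ at a time. The index $\beta=0$ always
contributes dimension~1, and $C_\beta=0$ when $|\beta|=1$.

Let $d=|\beta|\ge2$, $\eta=p(1-p)$ and $\xi=1-2p$. From $\nu_0=1$,
$\nu_1=0$ and $\nu_{l+2}=\xi\nu_{l+1}+\eta\nu_l$, we obtain
\[
f_{\beta,p}=\sum_{i=1}^{\lfloor d/2\rfloor}\eta^i\xi^{d-2i}f_\beta^{(i)}
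\]
with functionals $f_\beta^{(i)}$ independent of~$p$. These are linearly
independent. Indeed, for each $1\le i\le d/2$, the space $C_\beta$
contains a monomial with $i$ factors, and its value is
$\eta^i\xi^{d-2i}$ plus terms of higher degree in~$\eta$. The function
$\eta/\xi^2$ is positive and strictly increasing on $(0,\frac12)$. By
the Vandermonde determinant, the $f_{\beta,p}$ at $r$ distinct
frequencies span a space of dimension $\min\{r,\lfloor d/2\rfloor\}$.
This proves~(a).

In particular, the line spanned by $f_{\beta,p}$ is independent of~$p$
for $|\beta|\in\{0,2,3\}$ and varies with~$p$ for $|\beta|\ge4$. The
dimension of the space in~(b) is thus the number of $\beta\le\mm$ with
$|\beta|\in\{0,2,3\}$, which is the number of listed parameters. Each
listed $\theta_\gamma$ is identifiable: a random subsample of the genes
follows the same model with ploidies~$\gamma$, and its matrix is
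injective because $f_{\beta,p}$ is injective on~$C_\beta$ for
$|\beta|\le3$. Finally, consider the mode made of singletons and one
group of type~$\beta$, with $|\beta|\ge2$. On it, $\theta_\gamma\ne0$
exactly when $\gamma\le\beta$. On the mode made of singletons only, all
listed $\theta_\gamma$ vanish. So the listed parameters are linearly
independent.
\end{proof}

\begin{proof}[ of Theorem~\ref{tm:estimation}]
For (a), take $G\in K_k(\mm)$ with $\theta(G)\ne0$. As in the proof of
Theorem~\ref{tm:threshold}(a), its normalized positive and negative
parts are distributions under which the data have the same law. They
have different values of~$\theta$, so no estimator is consistent at
both.

For (b) and (c), put
$\mathbf{Q}=\mathbb{E}\,\FF_1^{\mathsf T}\FF_1$. Its kernel consists of
the vectors that $\FF_1$ annihilates almost surely. By the strong law of
large numbers, the two averages in~\eqref{eq:ls} converge almost surely
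to $\mathbf{Q}$ and $\mathbf{Q}\DD$. The first average is symmetric and
almost surely vanishes on $\ker\mathbf{Q}$, so its Moore--Penrose
inverse converges to~$\mathbf{Q}^+$. Hence
$\hat{\DD}_N\to\mathbf{Q}^+\mathbf{Q}\DD$, which differs from $\DD$ by
an element of $\ker\mathbf{Q}$. In~(b), this kernel is $K_k(\mm)$,
because a polynomial in~$p$ that vanishes on a set of positive measure
vanishes on the whole simplex. In~(c), it is zero by
Theorem~\ref{tm:threshold}(b).
\end{proof}

\end{document}
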